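# Black-Box Agnostic Boosting for $\ell_\infty$ Robustness: The Optimal Ratio Is One for Two Classes and Tends to Two for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can turn weakly robust classifiers into a strongly robust one, but the existing guarantees assume that perfect robust accuracy is achievable. We study the agnostic problem with $k$ classes, where the best classifier in a reference class has robust error $\mathrm{OPT}$. On every distribution, the weak learner must recover a $\gamma$ fraction of the best advantage over random guessing, up to a small additive slack. Given a robustness checker for individual weak hypotheses, we obtain an oracle-efficient booster with robust error $(2-2/k)\,\mathrm{OPT}+\epsilon$. The error is $\mathrm{OPT}+\epsilon$ for two classes, and for any number of classes if the predictor may toss coins after the attack. Our main result is that a loss is unavoidable for deterministic multiclass predictors. Under $\ell_\infty$ perturbations in sufficiently high dimension, no black-box booster making subexponentially many calls achieves a ratio below $2-2/(1+\sqrt{k-1})-2\gamma k$. This holds even if the booster relabels, perturbs or invents examples and has unlimited computation. The best ratio attainable for all $\gamma>0$ is therefore one exactly when $k=2$, and it tends to two as $k$ grows.

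## 1 Introduction

A classifier is adversarially robust at an input if no small perturbation changes its correct prediction. Neural networks often fail this requirement (Szegedy et al., 2014), and adversarial training (Madry et al., 2018) is expensive. Abernethy, Awasthi and Kale (2021) proposed to train cheap, weakly robust models and combine them by multiclass boosting. They proved that a robust weak learning condition yields an ensemble with perfect robust accuracy on the training set.

This conclusion also limits when their condition can hold. It fails as soon as two training points with different labels have a perturbation in common. The one-vs-all form of the condition asks for robust accuracy above $1/2$ on every reweighting, while the $\ell_\infty$ accuracies they report on ImageNet are all below $40\%$. We would like to know whether a learner that is slightly better than random guessing can be boosted to *the best robust error available*, whatever that error is.

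Without an adversary, agnostic boosting gives a positive answer (Kalai et al., 2008; Kalai and Kanade, 2009). With an adversary, we show that the answer depends on the number of classes.

**Agnostic robust boosting from an advantage over random guessing.** We give a booster whose weak learner only has to improve on the trivial accuracy $1/k$. The booster presents each training point under its wrong labels as well as its true one. It needs an exact robustness check of each weak hypothesis at each training point, and it never attacks the ensemble. Up to small additive terms, it returns a randomized predictor with robust error $\mathrm{OPT}$ and a deterministic one with robust error $(2-2/k)\,\mathrm{OPT}$ (Theorem 1).

**A lower bound for unrestricted black-box boosters.** Let $\kappa_k$ be the best ratio that black-box boosting attains for all $\gamma>0$, with deterministic predictors, polynomially many calls and $\ell_\infty$ perturbations. We prove (Theorem 2 and Corollary 1) that

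$$
2-\frac{2}{1+\sqrt{k-1}}\;\le\;\kappa_k\;\le\;2-\frac2k .
$$

Thus weak and strong agnostic robust learning are equivalent under such reductions if and only if there are two classes. With $1000$ classes and small enough $\gamma$, there are instances where a reference classifier has robust accuracy close to $50\%$ and the booster stays below $4\%$. For $\ell_2$ perturbations we obtain the weaker bound $10/9$, already in the plane, when $k\ge3$ and $\gamma\le 6/(k+6)$.

## 2 Related Work

Boosting with the robust loss appears in Montasser et al. (2019), and Abernethy et al. (2021) developed its multiclass theory. Zhang et al. (2022) characterized when a weighted vote can be perfectly robust. Blum et al. (2022) boosted learners that are robust on a small part of the data at twice the radius. These boosting guarantees are for realizable problems. Known reductions for the agnostic robust problem use strong oracles. Those of Montasser et al. (2019) and Montasser (2026) call an exact robust risk minimizer. Those of Feige et al. (2015) and Ahmadi et al. (2024) call a standard risk minimizer and assume finite perturbation sets. We know of no earlier published theorem on agnostic weak-to-strong boosting for the robust loss.

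Agnostic boosting without an adversary goes back to Ben-David et al. (2001); see da Cunha et al. (2026) for recent sample bounds. Our definition is the $k$-class robust form of that of Kalai and Kanade (2009). Relabeling is due to them and to Feldman (2010). Choosing weights by online convex optimization follows Brukhim et al. (2020) and the multiclass extension of Raman and Tewari (2022). On realizable distributions alone, an advantage over $1/k$ does not suffice for boosting (Mukherjee and Schapire, 2013). Our algorithm uses the guarantee on relabeled distributions too.

Our rounding step is a threshold form of the $2-2/k$ approximation for vertex cover in $k$-colored graphs (Hochbaum, 1983). Zhang et al. (2026) use the same rounding to bound the gap between the best randomized and the best deterministic robust classifier. Our lower bound is of a different kind, since a good deterministic classifier exists in our instances and the booster cannot find it. The proof borrows the uncooperative weak learners of Freund (1995) and Karbasi and Larsen (2024). It also borrows the sparsification method of Erdős (1959) and Nešetřil and Rödl (1989). Independent blocks unseen in training are also used in the oracle lower bound of Montasser (2026).

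## 3 Boosting framework

A classifier is a map $h:\mathbb R^d\to[k]$. Let $B(x)$ be the closed $\ell_p$ ball of radius $\delta$ around $x$, and define

$$
r(h;x,y)=\mathbb 1\big(h(x')=y\text{ for all }x'\in B(x)\big).
$$

The one-vs-all loss of Abernethy et al. is $1-2r$. For a distribution $D$ on examples, put $\mathrm{acc}(h,D)=\mathbb E_D\,r(h;x,y)$ and $\mathrm{err}=1-\mathrm{acc}$. We identify a finite sample with the uniform distribution on it. For a distribution $Q$ on classifiers, put $r(Q;x,y)=\mathbb E_{h\sim Q}\,r(h;x,y)$.

A *randomized predictor* is a map $q:\mathbb R^d\to\Delta([k])$, with

$$
\mathrm{err}(q,D)=\mathbb E_D\sup_{x'\in B(x)}\big(1-q_y(x')\big).
$$

Here the adversary knows $q$ but moves before the label is drawn. Given a reference class $C$ and a data distribution $P$, let $\mathrm{OPT}=\inf_{c\in C}\mathrm{err}(c,P)$. We make the usual measurability assumptions. All proofs omitted from this section are in Appendix A.

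### 3.1 Agnostic weak learning

Fix $\gamma\in(0,1)$ and write $\beta=(1-\gamma)/k$.

**Definition 1 ($(\gamma,\tau)$-Weak Learner).** A $(\gamma,\tau)$-weak learner for $C$ with sample size $m_0$ is a map $\mathcal A$ from samples of size $m_0$ to classifiers with the following property. For every distribution $D$ on $\mathbb R^d\times[k]$, with probability at least $1/2$ over an i.i.d. sample from $D$, its output $h$ satisfies

$$
\mathrm{acc}(h,D)\ \ge\ \beta+\gamma\,\mathrm{acc}(c,D)-\tau\qquad\text{for all }c\in C. \tag{1}
$$

Equivalently, the advantage of $h$ over $1/k$ is at least $\gamma$ times that of $c$, less $\tau$.

A *black-box booster* knows $k,d,p,\delta,\gamma,\tau,m_0$, but not $C$ or $P$. It draws $m$ examples from $P$, adaptively calls $\mathcal A$ on any samples it likes, and outputs a classifier. It may use randomness in training. For the lower bound we also give it unlimited computation and a complete description of every returned hypothesis.

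### 3.2 Robust boosting via relabeling

Let $S=((x_i,y_i))_{i\le m}$ be the training set. Given $\epsilon,\zeta\in(0,1)$, set

$$
T=\lceil 64k/(\gamma\epsilon)^2\rceil,\qquad R=\lceil\log_2(3T/\zeta)\rceil,\qquad K=\lceil8/\epsilon\rceil .
$$

The booster keeps a weight $w_{il}$ for every point $x_i$ and label $l$. The weight $w_{iy_i}$ is always $1$, and the others start at $0$. Each round $t=1,\dots,T$ has three steps.

1. Let $D_t$ give $(x_i,l)$ probability proportional to $w_{il}$.
2. Run $\mathcal A$ on $R$ independent samples from $D_t$. Among the outputs and the $k$ constant classifiers, let $h_t$ maximize $\mathrm{acc}(\cdot,D_t)$.
3. For $l\ne y_i$, subtract $\sqrt{k/T}\,\big(r(h_t;x_i,l)-\beta\big)$ from $w_{il}$ and clip the result to $[0,1]$.

Only $l=h(x_i)$ can have $r(h;x_i,l)=1$, so one robustness check per hypothesis and training point suffices.

Let $Q$ be uniform on $h_1,\dots,h_T$, and let $v_l(x)=\Pr_{h\sim Q}[h(x)=l]$. The weights on wrong labels push every label toward a vote share of at least $\beta$. We subtract this background and normalize:

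$$
q_l(x)=\frac{(v_l(x)-\beta)_+}{\sum_j(v_j(x)-\beta)_+}.
$$

The denominator is at least $\gamma$. To analyze $q$, define the score

$$
a_i=\frac1\gamma\Big(r(Q;x_i,y_i)-\beta+\sum_{l\ne y_i}\min\{0,\ r(Q;x_i,l)-\beta\}\Big),
$$

and let $\bar a$ be the mean of the $a_i$.

**Lemma 1.** *If each $h_t$ satisfies (1) for $D_t$, then $\bar a\ge\mathrm{acc}(c,S)-k\tau/\gamma-\epsilon/8$ for every $c\in C$.*

**Lemma 2.** *For every $i$ and every $x'\in B(x_i)$, we have $q_{y_i}(x')\ge a_i$.*

For $\theta\in[0,1/2]$ and $j\in[k]$, let $g_{\theta,j}(x)$ be the label $l$ with $q_l(x)>1-\theta$ if there is one, and $j$ otherwise. Say that $(\theta,j)$ *certifies* example $i$ if $a_i>1-\theta$, or if $a_i\ge\theta$ and $j=y_i$. The booster outputs $g=g_{\theta,j}$ for the pair that certifies the most examples, where $\theta\in\{\frac1{2K},\frac2{2K},\dots,\frac12\}$.

**Lemma 3.** $\mathrm{err}(g,S)\le(2-2/k)(1-\bar a)+1/K$.

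A compression argument transfers these bounds to $P$.

**Theorem 1.** *Let $k\ge2$, and suppose we have a $(\gamma,\tau)$-weak learner for $C$ with sample size $m_0$. For every $P$, given $m=\tilde O\big((Tm_0+\log(1/\zeta))/\epsilon^2\big)$ examples, the booster makes $TR$ calls and, with probability at least $1-\zeta$, returns $q$ and $g$ with*

$$
\mathrm{err}(q,P)\le\mathrm{OPT}+\epsilon+\frac{k\tau}\gamma,\qquad
\mathrm{err}(g,P)\le\Big(2-\frac2k\Big)\mathrm{OPT}+\epsilon+\frac{2k\tau}\gamma .
$$

*It runs in polynomial time given the weak learner and oracles that evaluate a weak hypothesis and check its robustness at a training point.*

The theorem also covers learners that promise advantage $\gamma$ only when some $c\in C$ has advantage at least $\alpha$, as in Kalai et al. (2008). Because step 2 includes the constant classifiers, $h_t$ then satisfies (1) with $\tau=\gamma\alpha$.

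When $\delta=0$, the randomness in $q$ can be drawn once, before any input is seen. This gives a deterministic classifier with the same expected error as $q$. Without an adversary the ratio is therefore one for every $k$.

### 3.3 Limits of multiclass robust boosting

We can now state the main result.

**Theorem 2.** *Let $p=\infty$, $\delta>0$, $k\ge3$, $0<\gamma\le1/k$ and $\tau>0$. There are a dimension $d$ and a constant $c_0>0$ such that the following holds for all $\nu\in(0,1/2]$, all $\epsilon\in(0,1)$, all sufficiently large $m_0$, and every $m$.*

*For every black-box booster that draws $m$ examples and makes at most $\exp(c_0m_0)$ calls, there are a class $C$, a distribution $P$ on $\mathbb R^d\times[k]$ and a $(\gamma,\tau)$-weak learner for $C$ with sample size $m_0$, such that $\mathrm{OPT}\le\nu+\epsilon$ and the output classifier $g$ satisfies*

$$
\mathbb E\,\mathrm{err}(g,P)\ \ge\ \Big(2-\frac2{1+\sqrt{k-1}}-2\gamma k\Big)\nu-\epsilon .
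$$

Call a ratio $\kappa\ge1$ *attainable* for $k$ classes if, for all $\gamma,\epsilon\in(0,1)$, there is a $\tau>0$ with the following property. In every dimension, some black-box booster with polynomially many calls in $m_0$ turns every $(\gamma,\tau)$-weak learner into a classifier of expected robust error at most $\kappa\,\mathrm{OPT}+\epsilon$. Let $\kappa_k$ be the infimum of the attainable ratios. Theorem 1, together with Theorem 2 as $\gamma\to0$, gives the following.

**Corollary 1.** *For $\ell_\infty$ perturbations of any positive radius,*

$$
2-\frac2{1+\sqrt{k-1}}\le\kappa_k\le2-\frac2k .
$$

*In particular, $\kappa_k=1$ if and only if $k=2$, and $\lim_{k\to\infty}\kappa_k=2$.*

### 3.4 Decoys

To prove Theorem 2 we build hypotheses that behave, under every label and on every ball, as though robust accuracy $1/2$ were achievable on a set where it is not.

**Definition 2 (Decoy).** A $(\gamma,\sigma,\alpha)$-decoy consists of a finite nonempty set $V\subset\mathbb R^d\times[k]$ and a finitely supported distribution $Q$ on classifiers, each constant outside a bounded set, such that:

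- **(D1)** every classifier $g:\mathbb R^d\to[k]$ has $\mathrm{acc}(g,V)\le\alpha$;
- **(D2)** $r(Q;x,l)\ge\beta+\frac\gamma2\mathbb 1\big((x,l)\in V\big)-\sigma$ for every $(x,l)\in\mathbb R^d\times[k]$.

A decoy for $\gamma_0$ gives one for each $\gamma<\gamma_0$: use $Q$ with probability $\gamma/\gamma_0$, and a uniformly random constant otherwise.

**Lemma 4.** *Let $p\in[1,\infty]$, $\delta,\tau>0$ and $\sigma=\min\{\tau/6,\beta\}$. If a $(\gamma,\sigma,\alpha)$-decoy exists in $\mathbb R^d$, then the conclusion of Theorem 2 holds in $\mathbb R^d$ with the lower bound $2(1-\alpha)\nu-\epsilon$.*

The obvious candidate for $V$ is a set of $k$ pairwise conflicting examples with different labels. It fails for $k\ge3$ and small $\sigma$. The events that $h\sim Q$ is robustly correct on these examples are disjoint, while (D2) requires their probabilities to sum to at least $1+(k/2-1)\gamma-k\sigma$. We need a conflict graph with small independent sets that avoids this obstruction.

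### 3.5 A conflict graph on words

Fix $M\ge1$ and let $n=kM+2$. The vertices of the graph $\Gamma$ are the words in $([k]\cup\{*\})^n$ with one star, $M+1$ copies of some label $y$, and $M$ copies of every other label. We call $y$ the label of the word. Position $i$ will record the value of the $i$th hypothesis on a ball, and the star marks the one hypothesis that may vary there.

A *frame* consists of an ordered pair $(i,i')$ of distinct positions and a filling of the other positions with $M$ copies of each label. For each $y\in[k]$, a frame defines two vertices of label $y$:

$$
u_y:\ \ *\text{ at }i,\ \ y\text{ at }i';\qquad\qquad u'_y:\ \ y\text{ at }i,\ \ *\text{ at }i'.
$$

In every frame, join $u_y$ to $u'_{y'}$ whenever $y\ne y'$. A *completion* of a vertex replaces its star by a label. Adjacent vertices have a common completion, with $y'$ at $i$ and $y$ at $i'$.

**Lemma 5.** *Every independent set of $\Gamma$ has density at most $\dfrac1{1+\sqrt{k-1}}+\dfrac1{M+1}$.*

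A uniformly random position of a vertex carries its label with probability $(M+1)/n$, and each other label with probability $M/n$. These are exactly the values in (D2) for $\gamma=2/n$. It remains to enforce (D2) on all other balls, since the booster may query anywhere. We do so by passing to a graph of large girth, embedding it in $\ell_\infty$, and retracting a wide neighborhood onto it.

**Lemma 6.** *Let $p=\infty$ and $\delta,\sigma,\eta>0$. In some dimension there is a $(2/n,\sigma,\alpha)$-decoy with $\alpha=\frac1{1+\sqrt{k-1}}+\frac1{M+1}+\eta$.*

## 4 Conclusion

Given a robustness checker, agnostic robust boosting reaches the optimal error for two classes, and for randomized predictors with any number of classes. For deterministic predictors under $\ell_\infty$ perturbations, black-box boosting of arbitrarily weak learners loses a factor that tends to two with the number of classes.

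Three questions remain. The exact value of $\kappa_k$ is open for each fixed $k\ge3$. Our lower bounds need $\gamma=O(1/k)$, and better ratios may be possible when $\gamma k$ is large. Finally, the separation concerns black-box reductions, and it would be interesting to obtain it for an explicit class under a complexity assumption.

## A Proofs

We begin with the analysis of the booster.

**Proof of Lemma 1.** Let $w^t$ be the weights in round $t$, and put $f^t_{il}=r(h_t;x_i,l)-\beta$. Multiply (1) by the total weight, which is at most $km$. Dropping the nonnegative contribution of $c$ on wrong labels gives

$$
\sum_{i,l}w^t_{il}f^t_{il}\ \ge\ \gamma m\,\mathrm{acc}(c,S)-\tau km. \tag{2}
$$

For each $i$, step 3 is projected online gradient descent on $[0,1]^{k-1}$ with loss vectors $(f^t_{il})_{l\ne y_i}$. At most one of the values $r(h_t;x_i,l)$ is nonzero, and $(k-1)\beta\le1$. Each loss vector therefore has squared norm at most

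$$
\max\{(k-1)\beta^2,\ 1-2\beta+(k-1)\beta^2\}\le1 .
$$

On a domain of squared diameter at most $k$, with step size $\eta$, the regret is then at most $k/(2\eta)+\eta T/2$ (Zinkevich, 2003). For $\eta=\sqrt{k/T}$ this is $\sqrt{kT}$. Comparing with the best fixed weights, and adding the term for $l=y_i$,

$$
\frac1T\sum_t\sum_lw^t_{il}f^t_{il}\ \le\ \gamma a_i+\sqrt{k/T}.
$$

Average over $i$, apply (2), and use $\sqrt{k/T}\le\gamma\epsilon/8$. ∎

**Proof of Lemma 2.** We may assume $a_i>0$. Write $y=y_i$ and $\pi_l=(v_l(x')-\beta)/\gamma$. Then $\sum_l\pi_l=1$ and $\pi_l\ge(r(Q;x_i,l)-\beta)/\gamma$. In particular $\pi_y>0$. Let $s=\sum_l\max\{0,-\pi_l\}$, so that $\pi_y-s\ge a_i$ and $\sum_l(\pi_l)_+=1+s$. Hence

$$
q_y(x')=\frac{\pi_y}{1+s}=\pi_y-s\,q_y(x')\ \ge\ \pi_y-s\ \ge\ a_i . \qquad∎
$$

**Proof of Lemma 3.** If $a_i>1-\theta$, then by Lemma 2 the label $y_i$ passes the threshold throughout $B(x_i)$. If $a_i\ge\theta$, no other label passes it anywhere in $B(x_i)$. So every certified example is classified robustly.

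Draw $\theta$ uniformly from $[0,1/2]$ and $j$ uniformly from $[k]$. Lemma 2 gives $a_i\le1$. We claim that example $i$ is uncertified with probability at most $(2-2/k)(1-a_i)$.

- If $a_i\ge1/2$, it is uncertified exactly when $\theta\le1-a_i$ and $j\ne y_i$. This has probability $2(1-a_i)(1-1/k)$.
- If $0\le a_i<1/2$, the probability is $1-2a_i/k$. The claimed bound exceeds this by $(1-2/k)(1-2a_i)\ge0$.
- If $a_i<0$, the claimed bound is at least $1$.

For fixed $i$ and $j$, certification is monotone in $\theta$. Replacing the interval by the grid thus changes each probability by at most $1/K$. The best pair does at least as well as the average. ∎

**Proof of Theorem 1.** With probability at least $1-T2^{-R}\ge1-\zeta/3$, every $h_t$ satisfies (1). Fix $c\in C$ with $\mathrm{err}(c,P)\le\mathrm{OPT}+\epsilon/8$. By Hoeffding's inequality, $\mathrm{err}(c,S)\le\mathrm{OPT}+\epsilon/4$ with probability at least $1-\zeta/3$. On these events, Lemmas 1–3 give

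$$
\mathrm{err}(q,S)\le\mathrm{OPT}+\frac{3\epsilon}8+\frac{k\tau}\gamma,\qquad
\mathrm{err}(g,S)\le\Big(2-\frac2k\Big)\mathrm{OPT}+\frac{7\epsilon}8+\frac{2k\tau}\gamma .
$$

Each $h_t$ is a constant or is specified by $m_0$ pairs of a training index and a label. So $q$ and $g$ have at most $\Lambda=((mk)^{m_0}+k)^T(kK+1)$ possible descriptions. A fixed description defines a predictor that depends on at most $s=Tm_0$ training examples. Its losses on the remaining examples are conditionally i.i.d. and lie in $[0,1]$.

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta/3$, the true error of every described predictor exceeds its training error by at most

$$
\frac s{m-s}+\sqrt{\frac{\ln(3\Lambda/\zeta)}{2(m-s)}} .
$$

For the stated $m$ this is at most $\epsilon/8$. ∎

We turn to the lower bound, starting with the reduction to decoys.

**Proof of Lemma 4.** Choose a cube $Z$ that contains the balls around the points of $V$, and outside which each $h\in\operatorname{supp}Q$ equals a constant $b(h)$. Take translates $Z_0,\dots,Z_N$ at pairwise distance greater than $2\delta$, with $N$ to be chosen. Every ball meets at most one of them.

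*The instance.* Independently for each $j$, choose a uniformly random example $e_j$ from the copy of $V$ in $Z_j$. Let $\xi_0=1$, and let $\xi_1,\dots,\xi_N$ be independent fair bits. The distribution $P$ gives mass $1-2\nu$ to $e_0$ and mass $2\nu/N$ to every other $e_j$.

Let $C=\{c\}$, where $c$ equals the label of $e_j$ on the ball of $e_j$ whenever $\xi_j=1$. Elsewhere, $c$ is $1$ if the first coordinate is rational and $2$ otherwise. Any other ball contains an open set on which the second rule applies. Therefore $r(c;x,y)=1$ exactly when $(x,y)=e_j$ for some $j$ with $\xi_j=1$.

*The candidates.* Let $0\in F\subseteq\{0,\dots,N\}$, $h\in\operatorname{supp}Q$ and $\chi\in\{0,1\}$. Define $h^{F,\chi}$ as follows.

- On $Z_j$ with $j\notin F$, it is the translate of $h$.
- If $\chi=1$, it equals the label of $e_j$ on the ball of $e_j$ for every $j\in F$.
- Everywhere else it equals $b(h)$.

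Applying (D2) to a distant ball shows that $\Pr_Q[b(h)=l]\ge\beta-\sigma\ge0$ for every $l$. We can therefore couple $\chi$ with $h\sim Q$ so that $\Pr[\chi=0,\ b(h)=l]=\beta-\sigma$ for every $l$. Then $\Pr[\chi=1]\ge\gamma$.

Let $\psi(e_j)=1$ for $j\in F$, let $\psi(e_j)=1/2$ for $j\notin F$, and let $\psi=0$ on all other examples. For every $(x,y)$,

$$
\mathbb E\,r(h^{F,\chi};x,y)\ \ge\ \beta-\sigma+\gamma\,\psi(x,y). \tag{3}
$$

If $B(x)$ meets no $Z_j$ with $j\in F$, this follows from (D2). Otherwise the event $\{\chi=0,\ b(h)=y\}$ contributes $\beta-\sigma$, and when $(x,y)=e_j$ the event $\chi=1$ contributes at least $\gamma$ more.

Also let $\varphi(e_j)=\xi_j-1/2$ for $j\notin F$, and let $\varphi=0$ on all other examples. Then $r(c;\cdot)\le\psi+\varphi$.

*The weak learner.* Split the input sample into a first part of size $m_1$ and a second of size $m_2=\lfloor\sigma m_0/5\rfloor$, so that $m_1\ge4m_2/\sigma$. Let $F$ consist of $0$ and all $j$ such that $e_j$ occurs in the first part. Let $J$ be the set of $j\notin F$ such that $e_j$ occurs in the second part. The sample *raises an alarm* if

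$$
\sum_{j\in J}(\xi_j-\tfrac12)>\sigma m_2 .
$$

The learner $\mathcal A$ considers all the $h^{F,\chi}$ and the $k$ constants. If there is an alarm, it also considers $c$. It returns the one with the highest robust accuracy on the second part, breaking ties in a fixed order.

We verify Definition 1 for an arbitrary $D$. Call a position in the second part a *repeat* if it holds some $e_j$ with $j\notin F$ that occurred earlier in that part. Since $t(1-t)^{m_1}\le1/m_1$ on $[0,1]$, the expected number of repeats is at most

$$
m_2^2\sum_jD(e_j)^2\big(1-D(e_j)\big)^{m_1}\le\frac{m_2^2}{m_1}\le\frac{\sigma m_2}4 .
$$

With probability at least $3/4$ there are thus at most $\sigma m_2$ repeats.

Now condition on the first part. There are at most $2|\operatorname{supp}Q|+k+1$ candidates, counting $c$. For large $m_0$, Hoeffding's inequality shows that with probability at least $3/4$ the second part estimates all their accuracies, and $\mathbb E_D\varphi$, to within $\sigma$. Both events hold with probability at least $1/2$, and we assume them.

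If there is an alarm, the output has accuracy at least $\max\{1/k,\mathrm{acc}(c,D)\}-2\sigma$, which implies (1). If there is none, the empirical mean of $\varphi$ is at most $2\sigma$, so $\mathbb E_D\varphi\le3\sigma$. By (3), some candidate has accuracy at least

$$
\beta-\sigma+\gamma\,\mathbb E_D\psi\ \ge\ \beta+\gamma\,\mathrm{acc}(c,D)-4\sigma .
$$

Selection loses at most $2\sigma$, and $6\sigma\le\tau$. So $\mathcal A$ is a $(\gamma,\tau)$-weak learner for every choice of the $e_j$ and $\xi_j$, and the required size of $m_0$ does not depend on $N$.

*The booster.* Let $\mathcal A_0$ be the same procedure, except that it never considers $c$. A run of the booster with $\mathcal A_0$ is independent of $\xi_1,\dots,\xi_N$. Conditioned on this run and on all the $e_j$, each query raises an alarm with probability at most $\exp(-2\sigma^2m_2)$, by Hoeffding's inequality.

Take $c_0=\sigma^3/10$. For large $m_0$ there are at most $\exp(\sigma^2m_2)$ queries. The runs with $\mathcal A$ and $\mathcal A_0$ therefore coincide except with probability $\exp(-\sigma^2m_2)\le\epsilon/3$.

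In the run with $\mathcal A_0$, call $j$ *touched* if $j=0$, or if $Z_j$ contains a training point or a point of some query. The run depends on $e_j$ only for touched $j$. Given the run, the untouched $e_j$ are still uniform in their copies of $V$. By (D1), the output is robustly correct on each of them with probability at most $\alpha$. Hence, for the actual run,

$$
\mathbb E\,\mathrm{err}(g,P)\ \ge\ 2\nu(1-\alpha)-\frac{m+m_0\exp(c_0m_0)}N-\frac\epsilon3 .
$$

Choose $N$ so large that the middle term is at most $\epsilon/3$ and $\Pr[\mathrm{err}(c,P)>\nu+\epsilon]\le\epsilon/3$. By averaging, some fixed choice of the $e_j$ and $\xi_j$ has both required properties. ∎

Next we bound the independent sets of the graph on words.

**Proof of Lemma 5.** Let $W$ be an independent set of density $\mu$. Choose a frame and a label $y$ uniformly and independently. By symmetry, each of $u_y$ and $u'_y$ is a uniform vertex. We bound

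$$
\pi=\Pr[u_y\in W\text{ and }u'_y\in W]
$$

from both sides.

Fix the frame. If $W$ contains some $u_y$ and some $u'_{y'}$, then $y=y'$, and $W$ contains no other vertex of the frame. Otherwise $W$ contains at most $k$ of its $2k$ vertices. In both cases,

$$
\sum_y\big(\mathbb 1(u_y\in W)+\mathbb 1(u'_y\in W)\big)+(k-2)\sum_y\mathbb 1(u_y,u'_y\in W)\ \le\ k .
$$

Taking expectations and dividing by $k$,

$$
2\mu+(k-2)\pi\le1. \tag{4}
$$

For the other direction, fill both special positions with $y$. This gives a word $z$ with $M+2$ copies of $y$. Given $z$, the pair $(i,i')$ is a uniform ordered pair of distinct positions that carry $y$. Let $X$ be the number of these $M+2$ positions at which placing a star turns $z$ into a member of $W$. Then $\mathbb EX=(M+2)\mu$, and Jensen's inequality gives

$$
\pi=\frac{\mathbb E[X(X-1)]}{(M+2)(M+1)}\ \ge\ \frac{(M+2)\mu^2-\mu}{M+1}\ \ge\ \mu\Big(\mu-\frac1{M+1}\Big). \tag{5}
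$$

The number $\mu_0=1/(1+\sqrt{k-1})$ satisfies $2\mu_0+(k-2)\mu_0^2=1$. If $\mu>\mu_0+1/(M+1)$, then (5) gives $\pi>\mu_0^2$, contradicting (4). ∎

**Proof of Lemma 6.** By scaling we may take $\delta=1/2$. Let $L=\lceil1/\sigma\rceil$, and let $\alpha_0$ be the bound of Lemma 5.

*Step 1: large girth.* Replace each vertex of $\Gamma$ by a cloud of $N$ copies. Keep each possible edge between adjacent clouds independently with probability $N^{-1+1/(200L)}$.

As $N\to\infty$, the expected number of cycles of length at most $100L$ is $O(\sqrt N)$. The probability that some two subsets of adjacent clouds, each of size at least $\eta N/2$, have no edge between them is at most

$$
|E(\Gamma)|\,4^N\exp\big(-\eta^2N^{1+1/(200L)}/4\big)=o(1).
$$

Fix an outcome with no such pair and $O(\sqrt N)$ short cycles, and delete one vertex from each short cycle.

For any independent set of the resulting graph, the clouds in which it has at least $\eta N/2$ vertices form an independent set of $\Gamma$. Its density is therefore at most $\alpha_0+\eta$ when $N$ is large. Some connected component $G$ obeys the same bound. Each vertex $v$ of $G$ inherits a word $\omega_v$ and a label $y_v$, and adjacent vertices inherit adjacent words.

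*Step 2: the examples.* Regard the edges of $G$ as unit intervals, with path distance $\operatorname{dist}$. Use the Fréchet embedding $x_v=(\operatorname{dist}(v,u))_{u\in V(G)}$, for which $\|x_u-x_v\|_\infty=\operatorname{dist}(u,v)$. Let $V$ consist of the examples $(x_v,y_v)$. Adjacent vertices have different labels and intersecting balls. The examples on which a classifier is robustly correct thus form an independent set, which proves (D1).

*Step 3: a retraction.* Let $\Delta(x)=\min_v\|x-x_v\|_\infty$. For $x$ with $\Delta(x)\le L$ and any point $s$ of the metric graph, define

$$
\Phi_x(s)=\max_{v\in V(G)}\Big(\operatorname{dist}(s,v)-\tfrac32\|x-x_v\|_\infty\Big).
$$

Let $\rho(x)$ minimize $\Phi_x$. Since $\Phi_{x_v}(v)=0$ and $\Phi_{x_v}(s)\ge\operatorname{dist}(s,v)$, we have $\rho(x_v)=v$. We claim that, within the domain of $\rho$,

$$
\operatorname{dist}(\rho(x),\rho(x'))\le\tfrac32\|x-x'\|_\infty\quad\text{whenever }\|x-x'\|_\infty\le\tfrac12 . \tag{6}
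$$

Choose $v_0$ with $\|x-x_{v_0}\|_\infty\le L$, and write $\rho=\rho(x)$. The triangle inequality gives $\Phi_x(v_0)\le L$, while $\Phi_x(s)\ge\operatorname{dist}(s,v_0)-3L/2$. Hence $\operatorname{dist}(\rho,v_0)\le5L/2$.

Call $v$ *active* if it attains the maximum in $\Phi_x(\rho)$. An active vertex satisfies

$$
\operatorname{dist}(\rho,v_0)-\tfrac32L\ \le\ \Phi_x(\rho)\ \le\ \operatorname{dist}(\rho,v_0)+\operatorname{dist}(v_0,v)-\tfrac32\big(\operatorname{dist}(v_0,v)-L\big),
$$

so $\operatorname{dist}(v_0,v)\le6L$.

Because the girth exceeds $100L$, the ball of radius $10L$ around $v_0$ is a tree whose distances agree with those of $G$. Let $s\ne\rho$ lie in this tree. If every active vertex lay in the same branch at $\rho$ as $s$, a small step toward $s$ would decrease $\Phi_x$. So $\rho$ lies on the path from $s$ to some active vertex, and

$$
\Phi_x(s)\ge\Phi_x(\rho)+\operatorname{dist}(s,\rho). \tag{7}
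$$

The point $\rho'=\rho(x')$ is within $5L/2+2L+1/2\le10L$ of $v_0$, so (7) applies to $s=\rho'$. The same holds with $x$ and $x'$ exchanged. Adding the two inequalities,

$$
2\operatorname{dist}(\rho,\rho')\le(\Phi_x-\Phi_{x'})(\rho')+(\Phi_{x'}-\Phi_x)(\rho)\le3\|x-x'\|_\infty .
$$

This proves (6).

*Step 4: the hypotheses.* Assign a word $z(s)\in[k]^n$ to each point $s$ of the metric graph. At a vertex $v$, use any completion of $\omega_v$. In the interior of an edge $uv$, use the common completion of $\omega_u$ and $\omega_v$. Also fix a word $z^\circ\in[k]^n$ containing every label at least $M$ times. For $i\in[n]$ and $t\in[L]$, define

$$
h_{i,t}(x)=\begin{cases}z(\rho(x))_i&\text{if }\Delta(x)\le t,\\ z^\circ_i&\text{otherwise.}\end{cases}
$$

Let $Q$ be the law of $h_{i,t}$ for uniform $(i,t)$. Each hypothesis is constant outside a bounded set.

Fix any ball $B(x)$. On it, $\Delta$ varies by at most $1$. So for all but at most one $t$, the ball lies entirely in $\{\Delta>t\}$ or entirely in $\{\Delta\le t\}$. We show that in either case, for each label $l$, at least $M$ of the $h_{i,t}$ are identically $l$ on $B(x)$. In the first case this holds by the choice of $z^\circ$.

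In the second case, (6) shows that $\rho$ maps $B(x)$ into the graph ball of radius $3/4$ around $\rho(x)$. Since $G$ has no triangles, this graph ball contains either one vertex or two adjacent vertices. All its other points lie on edges incident to them. Every word used on $B(x)$ is therefore a completion of the word of one of these vertices.

- With one vertex $v$, these words agree with $\omega_v$ away from its star.
- With two adjacent vertices, they agree on the $kM$ filled positions of the corresponding frame.

Either way, each label occupies at least $M$ unchanging positions. Consequently, for every $(x,l)$,

$$
r(Q;x,l)\ge\Big(1-\frac1L\Big)\frac Mn\ge\frac Mn-\sigma .
$$

Finally, $B(x_v)$ lies in $\{\Delta\le t\}$ for every $t$, and its graph ball contains only the vertex $v$. Thus $r(Q;x_v,y_v)\ge(M+1)/n$. For $\gamma=2/n$ we have $\beta=M/n$ and $\beta+\gamma/2=(M+1)/n$, which proves (D2). ∎

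**Proof of Theorem 2.** Let $M=\lfloor2(1-\gamma)/(\gamma k)\rfloor$. Since $\gamma\le1/k\le1/3$,

$$
M\ge1,\qquad\frac2{kM+2}\ge\gamma,\qquad\frac1{M+1}\le\frac{3\gamma k}4 .
$$

Apply Lemma 6 with $\eta=\gamma k/4$ and $\sigma=\min\{\tau/6,\beta\}$. Mixing with constants, as noted after Definition 2, gives a $(\gamma,\sigma,\alpha)$-decoy with $\alpha=1/(1+\sqrt{k-1})+\gamma k$. Lemma 4 completes the proof. ∎

## B Extensions of Boosting Framework

### B.1 Boosting with approximate checkers

Abernethy et al. (2021) also consider checkers that are only guaranteed to find an attack of size at most $\delta$ when one of size at most $\delta/\lambda$ exists, for some $\lambda\ge1$.

**Theorem 3.** *With such a checker in place of an exact one, Theorem 1 holds with the errors of $q$ and $g$ measured at radius $\delta/\lambda$. The weak learning guarantee and $\mathrm{OPT}$ remain at radius $\delta$.*

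*Proof.* Let $\hat r(h;x,l)$ indicate that $h(x)=l$ and that the checker returns no valid attack. Use $\hat r$ in place of $r$ throughout the algorithm. With subscripts denoting the radius, $r_\delta\le\hat r\le r_{\delta/\lambda}$, and at most one label has $\hat r=1$. The first inequality preserves (2), and hence Lemma 1. The second gives Lemmas 2 and 3 at radius $\delta/\lambda$. The compression argument is unchanged. ∎

### B.2 Euclidean perturbations

**Theorem 4.** *Let $p=2$, $\delta,\tau>0$, $k\ge3$ and $0<\gamma\le6/(k+6)$. The conclusion of Theorem 2 holds in $\mathbb R^2$ with the lower bound $\frac{10}9\nu-\epsilon$.*

*Proof.* By Lemma 4 it suffices to give a $(\gamma,0,4/9)$-decoy. Let $V$ be the vertices of a regular nonagon of side $2\delta$, labeled cyclically by $1,2,3$. Neighboring balls intersect and have different labels, so (D1) holds with $\alpha=4/9$. Balls of nonadjacent vertices are disjoint.

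For each vertex $w$, let $h_w$ equal $y_w$ everywhere except on the balls of the two neighbors of $w$, which get their own labels. Let $Q$ give probability

- $\gamma/6$ to each of the nine classifiers $h_w$;
- $\beta-\gamma/6\ge0$ to each of the constants $1,2,3$;
- $\beta$ to every other constant.

These probabilities sum to one.

Vertices at cyclic distance at least three are more than $4\delta$ apart. The vertex balls met by any given ball therefore lie among three consecutive ones. Fix $l\in\{1,2,3\}$. Two of these three vertices have a label other than $l$, and each of the two is adjacent to exactly one vertex of label $l$. At least one of the three $h_w$ with $y_w=l$ is thus identically $l$ on the given ball. Hence $r(Q;x,l)\ge\beta$. For $l>3$ the constant alone gives the same bound.

Finally, a vertex $v$ is classified robustly by the constant $y_v$, by $h_{v\pm1}$ and by $h_{v\pm3}$. Their total probability is $\beta-\gamma/6+4\gamma/6=\beta+\gamma/2$, which proves (D2). ∎
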